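# An Exact Fleet Size Threshold for Instantaneous Assignment with a Waiting-Time Credit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many taxis are needed to keep the expected number of outstanding requests bounded under instantaneous assignment with reassignment (IA-RA). For request rate $\lambda$ and a distance-based stability criterion, Garces, Bhattacharya, Bertsekas and Gil gave a sufficient fleet size $\lambda D_{\max}$ and a necessary fleet size $\lambda D_{\min}$. These can be arbitrarily far apart. We close the gap after one change to IA-RA: a request that has waited $a$ steps has a credit $\theta a^\gamma$ subtracted from its matching cost. We assume a strongly connected directed street network and i.i.d. demand with finite variance, and we allow pickups and drop-offs to be dependent. For every $\theta>0$ and $0<\gamma<1$, the policy is stable whenever the fleet size satisfies $m>\lambda D^*$, where $D^*$ is the mean trip time plus the optimal transport cost from drop-offs to pickups. No policy is stable for $m<\lambda D^*$, nor at equality if the number of arrivals per step is not constant. The policy uses neither destinations nor the demand distribution. Some change to IA-RA is unavoidable: without the credit, the backlog can grow linearly even when $m$ exceeds $\lambda D_{\max}$ by an arbitrarily large factor.

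## I. Introduction

An operator of autonomous taxis has to decide how many vehicles to deploy and how to route them. A common routing rule matches available taxis to waiting riders so as to minimize the total pickup distance, and recomputes the matching at every time step. This rule, IA-RA, is also the base policy of the rollout method of Garces et al. [1], which relies on the base policy being stable.

Theorem 1 of [1] states that IA-RA is stable if $m\ge\lambda D_{\max}$, where $D_{\max}$ bounds the mean service distance under random assignment. Their Theorem 2 gives a necessary condition $m\ge\lambda D_{\min}$ for independent pickups and drop-offs. Both use total service distance as a proxy for a bounded backlog, as does the extension to adversarial fleets in [2].

The capacity available to unrestricted policies is better understood. Treleaven, Pavone and Frazzoli [3] identified the threshold given by trip length plus Wasserstein distance, for Poisson demand in Euclidean space with independent endpoints. They attain it by building tours through batches of requests with known destinations. Kang and Levin [4] obtain maximum stability on networks with a max-pressure controller that plans over a horizon using origin-destination queues.

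Closer to IA-RA, Hyland and Mahmassani [5] put a linear waiting-time term in the assignment objective and evaluate it by simulation. Li et al. [6] also trade waiting time linearly against dispatch cost. Their model has no reassignment, and their stability statement refers to an implicitly defined throughput region.

In this paper we show that one assignment problem per time step is enough to reach the capacity threshold, with no destinations, demand estimates, planning horizon or parameter tuning. Our main result, Theorem 1, lowers the sufficient fleet size from $\lambda D_{\max}$ to anything above $\lambda D^*$ for IA-RA with a sublinear power credit, and it bounds the expected backlog itself. It assumes i.i.d. demand with finite variance. It also covers a linear credit whose weight is small enough for the given instance. Theorem 2 is the matching lower bound, which adapts the transport argument of [3]. Theorem 3 shows that the conclusion fails without a credit, and also with a fixed linear or superlinear credit.

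The form of the threshold is thus due to earlier work, and our contribution is that this assignment policy attains it. The proof treats waiting times as dual prices of an assignment problem, an idea found in [7] and related to the auction algorithm [8]. It uses fluid limits [9] and an entropy inequality in the spirit of Bramson [10].

## II. Problem formulation

This section describes the model of [1] over an unbounded horizon and fixes the notion of stability.

### A. Environment

The street network is a finite, strongly connected directed graph $G=(V,E)$. Crossing an edge takes one time step. We write $d(i,j)$ for the shortest path distance and $\Delta\ge1$ for its maximum.

### B. Requests

At each step $t\ge1$, a number $\eta_t$ of requests arrive. The $\eta_t$ are i.i.d. copies of $\eta$, with $\lambda=\mathbb E[\eta]>0$ and $\mathbb E[\eta^2]<\infty$. Request $r$ has arrival time $t_r$, pickup $\rho_r$ and drop-off $\delta_r$. The pairs $(\rho_r,\delta_r)$ are i.i.d. copies of $(\rho,\delta)$, independent of the arrival counts, with an arbitrary joint law $p_{ij}$. We set $p_i=\sum_jp_{ij}$ and $I=\{i:p_i>0\}$.

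Requests are ordered by arrival, with ties broken by index. The outstanding requests at an intersection form a queue and board in this order. For a time interval $J$, let $N_{ij}(J)$ count the arrivals from $i$ to $j$ during $J$, and let $N(J)$ count all arrivals during $J$.

### C. State and control space

There are $m$ taxis, initially available at arbitrary locations. After the arrivals of a step, each available taxi stays, crosses an edge, or picks up a request at its location. A taxi that picks up $r$ at step $t$ is next available at $\delta_r$ at step $t+\tau(\rho_r,\delta_r)$.

The trip times $\tau(i,j)$ are positive integers with maximum $\bar\tau$. The accounting of [1] corresponds to $\tau=d$ with $\rho\ne\delta$. Taking $\tau=d+1$ charges a step for boarding.

### D. Stability of a policy

Let $Q_t$ be the number of outstanding requests after the arrivals of step $t$ and before its controls. A policy is *stable* if $\sup_t\mathbb E[Q_t]<\infty$. Define

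$$
W=\min_{\kappa}\sum_{j,k}\kappa_{jk}\,d(j,k),\qquad D^*=\mathbb E[\tau(\rho,\delta)]+W,
$$

where $\kappa$ ranges over couplings of the law of $\delta$ (first index) with the law of $\rho$. For $x\in\mathbb R^I$ and $j\in V$, put

$$
\Phi_j(x)=\min_{k\in I}\,[d(j,k)+x_k].
$$

Linear programming duality gives

$$
W=\max_x\ \mathbb E[\Phi_\delta(x)-x_\rho].\tag{1}
$$

For $\tau=d$, the constants of [1] are obtained by replacing $W$ in $D^*$:

- $D_{\max}$ uses the larger of the mean distances to $\rho$ from an independent drop-off and from an independent initial taxi location. The product coupling is feasible, so $D^*\le D_{\max}$.
- $D_{\min}$ uses the Euclidean Wasserstein distance. When Euclidean distance is at most $d$, as in [1], we have $D_{\min}\le D^*$.

### E. Challenges of dependent demand and reassignment

Reassignment lets a taxi abandon an approach, so its empty travel can exceed the distance between consecutive trips. Moreover, when $\rho$ and $\delta$ are dependent, the choice of which requests to serve determines where taxis reappear. The supply of taxis therefore cannot be treated as an i.i.d. input.

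## III. Instantaneous assignment with a waiting-time credit

Plain IA-RA, denoted $\pi_{\rm base}$, computes at each step a maximum-cardinality matching of available taxis to outstanding requests with least total pickup distance. Matched taxis pick up or advance along a shortest path, and unmatched taxis stay. Our policy $\pi_{\rm age}$ changes the cost matrix.

**Algorithm 1: one step of $\pi_{\rm age}$**

*Parameters:* a credit $f(a)=\theta a^\gamma$ with $\theta,\gamma>0$, and an integer $M\ge m$.

1. If $Q_t\le M$, apply any admissible control and end the step.
2. Otherwise, match each available taxi $\ell$, located at $\nu_t^\ell$, to a distinct outstanding request $r(\ell)$ so as to minimize
$$\sum_\ell\big[d(\nu^\ell_t,\rho_{r(\ell)})-f(t-t_{r(\ell)})\big].$$
3. Each taxi standing at its request picks it up. Every other available taxi advances one edge along a shortest path to its request.

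In line 2 we choose an optimum in which the matched requests at each intersection are the first in its queue, and taxis standing there receive the earliest of them. Such an optimum exists. Replacing a request by an earlier unmatched one in the same queue does not raise the cost, and permuting matched requests within a queue leaves it unchanged. Other ties are broken arbitrarily.

Line 1 may run plain IA-RA or the rollout method of [1], and $M$ may be as large as desired. It may also use the credited costs with a maximum-cardinality matching. In that case the credits sum to a constant whenever every outstanding request can be matched, so the policy differs from IA-RA only during a shortage of taxis.

## IV. Theoretical Results

We first prove the sufficient condition for $\pi_{\rm age}$, then the necessary condition for all policies. Finally, we show why the credit is needed.

### A. Sufficient condition for stability of $\pi_{\rm age}$

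Throughout this subsection $0<\gamma\le1$. When the backlog is large, the rescaled arrival time $x_i$ of the first request in queue $i$ acts as a price. A taxi at $j$ heads to a minimizer of $d(j,k)+x_k$, and serving a queue raises its price. We first analyze a deterministic model of these prices. We then show that the policy follows the model whenever arrivals are regular, and that irregular arrivals cost little time.

Let $\mu=m/\lambda$. A *fluid solution* consists of nondecreasing Lipschitz functions $x_i(s)$ and $R_{jk}(s)$, for $i,k\in I$ and $j\in V$, with $0\le x_i(0)\le\Delta$. Their derivatives $u_i=\dot x_i$ and $r_{jk}=\dot R_{jk}$ must satisfy, almost everywhere,

$$
\sum_jr_{jk}=p_ku_k,\qquad \sum_kr_{jk}=\sum_ip_{ij}u_i,\tag{2}
$$

$$
r_{jk}>0\ \Longrightarrow\ d(j,k)+x_k=\Phi_j(x),\tag{3}
$$

$$
\sum_{i,j}p_{ij}\tau(i,j)u_i+\sum_{j,k}r_{jk}d(j,k)=\mu.\tag{4}
$$

Here $R_{jk}$ measures empty legs from $j$ to $k$. Equation (2) conserves taxis, and (4) accounts for their time. Write $\underline x=\min_ix_i$.

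**Lemma 1.** *Every fluid solution on $[0,S]$ satisfies*

$$
D^*\,\underline x(S)\ \ge\ \mu S-\Delta(\bar\tau+2\Delta)-\sqrt{8\Delta^3\mu S}.
$$

*Proof.* Expectations in this proof are over $(\rho,\delta)$, and $\tau=\tau(\rho,\delta)$.

Let $z_i=x_i-\underline x$. If $u_k>0$, then (2) and (3) give $x_k\le\Phi_j(x)\le\underline x+\Delta$ for some $j$. Hence $\dot z_k\le0$ almost everywhere on $\{z_k>\Delta\}$, and so $0\le z_k\le\Delta$ at all times. The random variable $c(s)=\Phi_\delta(x(s))-x_\rho(s)$ therefore satisfies $|c|\le\Delta$. By (1), $\mathbb E[c]\le W$.

Let $v_j=\frac{d}{ds}\Phi_j(x(s))\ge0$. Consider an interior time at which all derivatives exist and (2)–(4) hold. If $r_{jk}>0$, the nonnegative function $d(j,k)+x_k-\Phi_j(x)$ vanishes at that time. Its derivative is then zero, so $v_j=u_k$, and $u_k>0$ by (2). Summing $r_{jk}\log v_j=r_{jk}\log u_k$ over these pairs and applying (2) yields

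$$
\mathbb E\big[U\log(\tilde U/U)\big]=0,\qquad\text{where }U=u_\rho,\quad\tilde U=v_\delta .
$$

Terms with $U=0$ are read as zero. If $p_{ij}u_i>0$, then some $r_{jk}$ is positive, so $v_j>0$ and the logarithm is finite.

The inequality $\log y\le2(\sqrt y-1)$ now gives $\mathbb E[U]\le\mathbb E\sqrt{U\tilde U}$. Since $\dot c=\tilde U-U$,

$$
\frac d{ds}\mathbb E[c]=\mathbb E[\tilde U-U]\ \ge\ \mathbb E\big[(\sqrt{\tilde U}-\sqrt U)^2\big].
$$

Thus the prices ascend the dual objective in (1). Integrating, we get

$$
\int_0^S\mathbb E\big[(\sqrt{\tilde U}-\sqrt U)^2\big]\,ds\le2\Delta .
$$

Equation (4) and $\tau\ge1$ give $\mathbb E[U]\le\mu$. Since $(U-\tilde U)^+\le2\sqrt U\,|\sqrt U-\sqrt{\tilde U}|$, the Cauchy–Schwarz inequality gives

$$
\int_0^S\mathbb E[(U-\tilde U)^+]\,ds\le\sqrt{8\Delta\mu S}.\tag{5}
$$

Finally,

$$
\begin{aligned}
\mu S&\overset{(a)}=\int_0^S\mathbb E[(\tau+c)U]\,ds\\
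&\overset{(b)}=\int_0^S\mathbb E[\tau+c]\,d\underline x+\Big[\mathbb E[(\tau+c)z_\rho]\Big]_0^S+\int_0^S\mathbb E[z_\rho(U-\tilde U)]\,ds\\
&\overset{(c)}\le D^*\underline x(S)+\Delta(\bar\tau+2\Delta)+\Delta\sqrt{8\Delta\mu S}.
\end{aligned}
$$

Equality (a) substitutes (3) and then (2) into (4). Equality (b) uses $x_\rho=\underline x+z_\rho$ and integration by parts. Inequality (c) uses the bounds on $c$ and $z$, inequality (5), and the fact that $\underline x$ is nonnegative and nondecreasing. ∎

We return to the discrete system. Define the *frontier* $F_t$ as the arrival time of the $(M+1)$-th oldest outstanding request if $Q_t>M$. Otherwise, and for $t\le0$, set $F_t=t$. Let $A_t=t-F_t$. The frontier is nondecreasing, so $A_{t+1}\le A_t+1$. At most $M$ outstanding requests arrived before $F_t$, so

$$
Q_t\le M+N([t-A_t,t]).\tag{6}
$$

Let $L(a)=1/f'(a)=a^{1-\gamma}/(\theta\gamma)$. Near age $a$, a difference of $L(a)$ in age is worth about one unit of distance. The next lemma holds on every sample path.

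**Lemma 2.**

*(a) If $A_t>0$, every request picked up at or before step $t$ arrived no later than $F_t+\Delta L(A_t)$.*

*(b) Let $b=\bar\tau+\Delta+1$. Any $b$ consecutive steps with more than $M$ outstanding requests contain a pickup.*

*Proof.* (a) Suppose $r$ is picked up at step $t'\le t$ and $t_r>F_t$. The $M+1$ oldest requests outstanding at $t$ were also outstanding at $t'$. Hence line 2 was used at $t'$, and one of them was left unmatched. Exchanging $r$ for that request cannot lower the cost. By concavity of $f$,

$$
\Delta\ge f(t'-F_t)-f(t'-t_r)\ge f'(A_t)(t_r-F_t).
$$

(b) Suppose no pickup occurs. In the last $\Delta+1$ steps all taxis are available, and the $m$ oldest requests $o_1,\dots,o_m$ do not change. Let $\Psi_s$ be the optimal cost at step $s$ plus $\sum_kf(s-t_{o_k})$. Then $\Psi_s\le m\Delta$, and $\Psi_s$ is at least the total matched distance.

List the requests matched at step $s$ in arrival order as $r_1,\dots,r_m$. Since $t_{r_k}\ge t_{o_k}$, concavity shows that $f(s-t_{o_k})-f(s-t_{r_k})$ does not increase when $s$ is replaced by $s+1$. The same matching is feasible at $s+1$, with every distance smaller by one. Thus $\Psi_{s+1}\le\Psi_s-m$. In the last step all matched distances are zero, so a pickup occurs, a contradiction. ∎

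For notational convenience, extend the i.i.d. arrival sequence to $t\le0$. These extra requests never enter the system.

Given a positive even integer $a$, let $n=\lceil L(a)\rceil$ and partition the integers into *cells* of $n$ consecutive steps. Given an integer $B$, call a cell *regular* if

$$
\big|N_{ij}(J)-\lambda p_{ij}|J|\big|\le n/B^2
$$

for all $i,j$ and all intervals $J$ inside it. Call a cell *clean* if it and the $B$ cells on each side of it are regular.

**Lemma 3.** *Let $m>\lambda D^*$. There are integers $K\ge1$ and $B\ge4K+4\Delta$, independent of $\theta$, such that the following holds on every sample path. If $n\ge B$, $a\ge B^2n$, $a/2\le A_t\le4a$, and $F_t$ lies in a clean cell, then*

$$
A_{t+Kn}\le A_t-n .
$$

*Proof.* Since $\mu>D^*$, Lemma 1 provides $K$ such that every fluid solution has $\underline x(s)\ge s+3$ for $s\ge K/4$. Suppose no $B$ works. Choose a counterexample for each large $B$, allowing $\theta$, $a$, $t$ and the path to vary. All asymptotic notation below refers to $B\to\infty$ and is uniform over the steps considered.

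Write $F=F_t$ and $L=L(A_t)$. We have $L/L(a)\in[1/2,4]$, so along a subsequence $n/L\to\omega\in[1/4,2]$. Also $L\to\infty$ and $L/A_t\to0$. The interval $[F-Bn,F+Bn]$ ends before $t$, and each subinterval $J$ meets at most $2B+1$ cells, all regular. Hence

$$
N_{ij}(J)=\lambda p_{ij}|J|+o(L).\tag{7}
$$

*Queue heads.* For $i\in I$, let $h_i(t')$ be the arrival time of the first request in queue $i$ at step $t'$. Put $X_i(t')=(h_i(t')-F)/L$.

By Lemma 2(a), all arrivals in $(F+\Delta L,F+Bn]$ are outstanding at step $t$. With (7), this gives $X_i(t)\le\Delta+o(1)$. All arrivals at $i$ in $(h_i(t),F)$ are outstanding, and there are at most $M$ of them. With (7), this gives $X_i(t)\ge-o(1)$.

Only $O(L)$ pickups occur during $[t,t+4KL]$, while $Bn/L\to\infty$. So throughout this window each queue holds more than $M$ requests. Its first $M+1$ requests arrived at times $F+O(L)$, within $o(L)$ of one another. Since boarding is in order, the number of pickups from $i$ to $j$ during $[t,t')$ is

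$$
\lambda p_{ij}L\,\big(X_i(t')-X_i(t)\big)+o(L).\tag{8}
$$

In particular, $X$ changes by $o(1)$ in any bounded number of steps.

*Empty legs.* Suppose that at a step of the window a taxi at $j$ is matched to a request in queue $i$. This request is among the first $m$ in its queue. In each queue $k$, one of the first $m+1$ requests is unmatched. All these requests have age $A_t+O(L)$, and $Lf'=1+o(1)$ on that range of ages. Optimality of the matching and the mean value theorem give

$$
d(j,i)+X_i\le\Phi_j(X)+o(1).\tag{9}
$$

Follow a taxi that is available at $j$ at a step in $[t,t+3KL]$, and let $\hat X$ be the value of $X$ at that step. By (9), each of its empty moves during the next $\Delta+1$ steps lowers $\Phi_{\cdot}(\hat X)$, evaluated at its location, by at least $1-o(1)$. This is true even if the taxi is reassigned. The values of $\Phi_\cdot(\hat X)$ lie in an interval of length $\Delta$. Hence, for large $B$, the taxi makes a pickup after $e\le\Delta$ moves, say at $k$.

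At the pickup, (9) gives $\hat X_k\le\Phi_k(\hat X)+o(1)$. Therefore

$$
e+\hat X_k\le\Phi_j(\hat X)+o(1)\le d(j,k)+\hat X_k+o(1).
$$

Since $e\ge d(j,k)$ and both are integers,

$$
e=d(j,k),\qquad d(j,k)+\hat X_k=\Phi_j(\hat X)+o(1).\tag{10}
$$

*Passage to the limit.* For $s\in[0,3K]$, let $x_i^B(s)=X_i(t+\lfloor sL\rfloor)$. Let $\lambda L\,R^B_{jk}(s)$ count the legs from a drop-off at $j$ to the next pickup at $k$ that begin and end in $[t,t+\lfloor sL\rfloor)$. Legs of length zero are included.

There are at most $m$ pickups per step. Together with (8), this shows that these nondecreasing functions have increments $O(|s-s'|)+o(1)$. By the Arzelà–Ascoli argument, a subsequence converges uniformly to Lipschitz functions $(x,R)$ with $0\le x_i(0)\le\Delta$.

Up to $O(m)$ boundary terms, legs ending at $k$ correspond to pickups at $k$, and legs starting at $j$ correspond to pickups with destination $j$. With (8), this gives (2).

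Every step of every taxi belongs to a trip or an empty leg, and both have bounded duration. With (8) and the first part of (10), this gives (4).

If $d(j,k)+x_k(s)>\Phi_j(x(s))$, then uniform convergence and the second part of (10) exclude legs from $j$ to $k$ near $s$ for large $B$. This gives (3). So $(x,R)$ is a fluid solution.

For large $B$ along the subsequence, we conclude that

$$
F_{t+Kn}\ge\min_ih_i(t+Kn)\ge F+L\big(K\omega+3-o(1)\big)\ge F+(K+1)n,
$$

where the last inequality uses $\omega\le2$. This says $A_{t+Kn}\le A_t-n$, contradicting the choice of the counterexamples. ∎

We can now state the main result.

**Theorem 1.** *In the model of Section II, let $m>\lambda D^*$ and $M\ge m$.*

*(a) If $0<\gamma<1$, then $\pi_{\rm age}$ is stable for every $\theta>0$.*

*(b) If $\gamma=1$, there is $\theta_0>0$, depending on the instance, $m$ and $M$, such that $\pi_{\rm age}$ is stable for $0<\theta\le\theta_0$.*

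*Both statements hold for any controls in line 1 and any resolution of the remaining ties in line 2.*

*Proof.* Take $K$ and $B$ from Lemma 3, and set $C=3K+1$. Fix an even $a$ with $n\ge B$ and $a\ge B^2n$, so that $Kn\le a/4$. Fix $t$ and let $s=t-Ca$.

Call a step $t'\in[s,t]$ *slow* if $a/2\le A_{t'}\le4a$ and $F_{t'}$ lies in a cell that is not clean. Let $Y$ be the number of slow steps. We claim that

$$
A_s\le2a\ \text{ and }\ Y\le a/4\quad\Longrightarrow\quad A_t\le a.\tag{11}
$$

To prove this, define checkpoints starting at $s$. From a checkpoint that is not slow and has $A\in[a/2,4a]$, jump ahead $Kn$ steps. By Lemma 3, this lowers $A$ by at least $n$. From any other checkpoint, advance one step, which raises $A$ by at most one. Let $t^*$ be the last checkpoint not after $t$. Then $A_t\le A_{t^*}+a/4$.

By induction, $A$ at each checkpoint up to $t^*$ is at most $2a$ plus the number of earlier slow checkpoints. In particular, it stays below $4a$. So every single step is slow or ends with $A\le a/2$.

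If some checkpoint up to $t^*$ has $A<a/2$, it follows that $A_{t^*}\le a/2+Y$, and hence $A_t\le a$. Otherwise, every single step is slow, and there are at least $(Ca-a/2)/(Kn)\ge3a/n$ jumps. This would give $A_{t^*}\le2a+a/4-3a<0$, which is impossible. So (11) holds.

In the Appendix we find constants $n_0\ge B$ and $c_3>0$, and a nonnegative random variable $\Xi$ with finite mean, such that

$$
\mathbb P(Y>a/4)\le\beta(a):=e^{-c_3a/n}+\mathbb P(\Xi>a/16)\tag{12}
$$

whenever $n\ge n_0$ and $a\ge B^2n$. The constants and the law of $\Xi$ do not depend on $\theta$, $a$ or $t$.

In case (a), $n\to\infty$ and $a/n\to\infty$ as $a\to\infty$. In case (b), $n=\lceil1/\theta\rceil$, and we take $\theta_0=1/n_0$. In both cases there is $k_0\ge1$ such that (11) and (12) apply to $a=2^k$ for all $k\ge k_0$. They give

$$
\mathbb P(A_t>2^k)\le\mathbb P(A_{t-C2^k}>2^{k+1})+\beta(2^k).
$$

We iterate until the time index is nonpositive, where $A=0$. This yields $\mathbb P(A_t>2^k)\le\sum_{l\ge k}\beta(2^l)$. Consequently,

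$$
\mathbb E[A_t]\le2^{k_0}+\sum_{k\ge k_0}2^k\,\mathbb P(A_t>2^k)\le2^{k_0}+2\sum_{l\ge k_0}2^l\beta(2^l).
$$

The right side does not depend on $t$. It is finite because $a/n$ grows at least as a constant multiple of $a^\gamma$, and because $\mathbb E[\Xi]<\infty$.

Finally, (6) gives $Q_t\le M+2\lambda(A_t+1)+\Xi'_t$, where

$$
\Xi'_t=\sup_{k\ge0}\sum_{l=0}^{k-1}(\eta_{t-l}-2\lambda).
$$

The law of $\Xi'_t$ does not depend on $t$, and its mean is finite by Kingman's bound, stated in the Appendix. Hence $\sup_t\mathbb E[Q_t]<\infty$. ∎

### B. Necessary condition for stability of any policy

To show that Theorem 1 is sharp, we assign each request an amount of work using an optimal solution of (1). Up to an additive constant, a taxi completes at most one unit of this work per step.

**Theorem 2.** *Consider any policy in the model of Section II. If $m<\lambda D^*$, then $\liminf_T\mathbb E[Q_T]/T>0$. If $m=\lambda D^*$ and $\eta$ is not constant, then $\liminf_T\mathbb E[Q_T]/\sqrt T>0$.*

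*Proof.* Let $x^*$ attain (1), and define

$$
w_r=\tau(\rho_r,\delta_r)+\Phi_{\delta_r}(x^*)-x^*_{\rho_r},\qquad \bar w=\bar\tau+\max_{j,k}|\Phi_j(x^*)-x_k^*|.
$$

Then $\mathbb E[w_r]=D^*$ and $|w_r|\le\bar w$. If a taxi serves $r$ and then $r'$, the time between the two pickups is at least

$$
\tau(\rho_r,\delta_r)+d(\delta_r,\rho_{r'})\ \ge\ \tau(\rho_r,\delta_r)+\Phi_{\delta_r}(x^*)-x^*_{\rho_{r'}} .
$$

Summing along its route shows that the requests one taxi picks up by step $T$ have total work at most $T+\bar w$. Therefore

$$
\bar w\,Q_T\ge\Big(\sum_{r:\,t_r\le T}w_r-mT-m\bar w\Big)^+ .
$$

The work arriving per step is i.i.d., with mean $\lambda D^*$ and variance $\lambda\operatorname{Var}(w_r)+(D^*)^2\operatorname{Var}(\eta)$. Taking expectations proves the first claim. In the second case the variance is positive and finite, and the claim follows from the central limit theorem. ∎

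Thus, for nonconstant $\eta$ and $0<\gamma<1$, **the policy $\pi_{\rm age}$ is stable if and only if $m>\lambda D^*$**, and this holds exactly when some policy is stable.

### C. Instability without a sublinear credit

We now show that Theorem 1(a) extends neither to plain IA-RA nor to $\gamma\ge1$. In both examples $\tau=d$, every trip takes one step, and at most one request arrives per step. So there are always at least as many available taxis as incoming requests, as assumed in [1].

**Theorem 3.**

*(a) For every $m\ge1$ and $\lambda\in(0,1)$, there is an instance with Bernoulli($\lambda$) arrivals, independent pickups and drop-offs, and $D^*=D_{\max}\le2m+2$, in which $\mathbb E[Q_T]$ grows linearly under $\pi_{\rm base}$.*

*(b) For every $\theta>0$ and $\gamma\ge1$, there is an instance with $m=M=1>\lambda D^*$ in which $\mathbb E[Q_T]$ grows linearly under $\pi_{\rm age}$.*

*Proof.* (a) Let $k=2m$ and $H=(q+1)k+1$, where $q\ge1$ is chosen below. The vertices are $0,\dots,H$. The edges are $v\to v+1$ for $v<H$, the edges $v\to0$ for $k\le v<H$, and $H\to1$.

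All taxis start at vertex $1$, and all trips end there. The pickup is at $H$ with probability $1/H$ and at $0$ otherwise. Then

$$
D^*=D_{\max}=1+k(1-1/H)+(H-1)/H\le2m+2 .
$$

Call $k$ consecutive steps a *burst* if a request arrives at $0$ in each of them. A given block of $k$ steps is a burst with probability at least $\alpha=(\lambda/2)^k$. Successive pickups at $0$ by one taxi are at least $k+1$ steps apart. Hence, in the last step of a burst, at least $m$ requests wait at $0$, and every taxi is matched.

In that step, consider a taxi in $S=\{k,\dots,H-2\}$. It is strictly closer to $0$ than to $H$. If it were matched to $H$, some request at $0$ would be unmatched, and switching to it would lower the cost. So the taxi moves to $0$.

A taxi that moves from $H-2$ to $H-1$ at step $t$ has spent the $qk$ steps ending at $t$ in $S$, without moving to $0$. Those steps contain no burst, which has probability at most $(1-\alpha)^q$. Each pickup at $H$ requires a separate move of this kind. Therefore

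$$
\mathbb E[Q_T]\ge T\Big(\frac{\lambda}{(q+1)k+1}-m(1-\alpha)^q\Big),
$$

and the coefficient of $T$ is positive for large $q$.

(b) Take two vertices joined in both directions, with Bernoulli($\lambda$) arrivals. The trips $1\to2$ and $2\to1$ are equally likely, so $D^*=1$. Number the requests by arrival, and fix an integer $g>1/\theta$.

While request $l$ is outstanding, no request numbered $l+g$ or higher can be picked up. Indeed, line 2 would apply, and the credit of request $l$ would be larger by at least $\theta g>1=\Delta$.

Split the requests into consecutive blocks of $2g+2$. Suppose all trips in a block are $1\to2$. Its two middle requests are picked up after all earlier blocks and before all later ones, so the taxi makes an empty move between them. By the strong law of large numbers, the number of such blocks per request tends to $\varepsilon=2^{-(2g+2)}/(2g+2)$.

After $P$ pickups, all requests numbered at most $P-g$ have been picked up. So $P$ pickups take at least $(1+\varepsilon-o(1))P$ steps. For $1/(1+\varepsilon)<\lambda<1$, we get

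$$
\liminf_T Q_T/T\ge\lambda-1/(1+\varepsilon)>0
$$

almost surely. Fatou's lemma gives the claim in expectation. ∎

Letting $\lambda\to0$ in part (a) makes $m/(\lambda D_{\max})$ arbitrarily large. The condition of [1] therefore does not bound the backlog of plain IA-RA, even after multiplication by a constant. The distance criterion used there charges one approach per request, whereas the taxis in this example lose their time on abandoned approaches.

## V. Numerical examples

We evaluate the conditions in closed form on two rings, with $\tau=d$ and Poisson arrivals of rate $\lambda=1$. Each ring is drawn as a regular polygon with unit sides.

**Two-way ring with 800 intersections.** Pickups are uniform, and each trip goes one edge clockwise. Here $D_{\max}=201$ and $D^*=1$. The sufficient condition of [1] asks for 201 taxis, whereas $\pi_{\rm age}$ with $f(a)=\sqrt a$ is stable with 2.

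**One-way ring with 100 intersections.** Every trip crosses the same edge. Here $D_{\min}=2$ and $D^*=100$. The necessary condition of [1] excludes only a single-taxi fleet, whereas the smallest stable fleet has 101 taxis.

## VI. Conclusion

For i.i.d. demand with finite variance, a credit $\theta a^\gamma$ with $0<\gamma<1$ makes instantaneous assignment stable for every fleet larger than $\lambda D^*$. No policy is stable below that value. Since the credit is needed only when the backlog exceeds a chosen level, it can also serve as a stability safeguard for a rollout policy. The compactness argument in Lemma 3 gives no explicit bound on the backlog, and finding one is left open.

## VII. Appendix

We prove (12), using three standard facts.

- *Kingman's bound* [11]. For a random walk started at zero with i.i.d. increments of mean $-\epsilon<0$ and finite variance $\sigma^2$, the all-time maximum has mean at most $\sigma^2/(2\epsilon)$.
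- *Kolmogorov's inequality.* For partial sums $S_l$ of independent centered variables, $\mathbb P(\max_{l\le n}|S_l|\ge y)\le\operatorname{Var}(S_n)/y^2$.
- *Hoeffding's inequality* [12]. A sum of $l$ independent indicators exceeds its mean by $y$ or more with probability at most $e^{-2y^2/l}$.

Let $J$ be a cell that contains the frontier at some slow step, and let $t_1\le t_2$ be the first and last such steps. Let $J^+$ be the union of $J$ and the next $4\Delta$ cells. Throughout $[t_1,t_2]$ the frontier lies in $J$. Hence $A\ge a/2-n>0$ there, and more than $M$ requests are outstanding.

Of the requests picked up during $[t_1,t_2]$, at most $M$ arrived before $F_{t_1}$. Since $L(A_{t_2})\le4n$, Lemma 2(a) shows that the others arrived in $J^+$. By Lemma 2(b),

$$
t_2-t_1+1\le b\,\big(M+1+N(J^+)\big).
$$

The interval $\mathcal T=(s-5a,t+a]$ has $(C+6)a$ steps. It contains each such $J^+$ and every cell within $B$ cells of $J$. Let $Z$ count the irregular cells contained in $\mathcal T$. There are at most $(2B+1)Z$ cells $J$ as above, and each step belongs to at most $4\Delta+1$ of the sets $J^+$. For any $h>0$, the bound $\eta\le h+(\eta-h)^+$ gives

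$$
Y\le c_1nZ+c_2\sum_{t'\in\mathcal T}(\eta_{t'}-h)^+,\tag{13}
$$

where $c_1=b(2B+1)\big(M+1+(4\Delta+1)h\big)$ and $c_2=b(4\Delta+1)$.

Set $\epsilon=1/(16(C+6))$, and choose $h$ so that $c_2\,\mathbb E[(\eta-h)^+]<\epsilon$. Let $\Xi$ be the all-time maximum of the random walk with increments $c_2(\eta_{t'}-h)^+-\epsilon$, started at the beginning of $\mathcal T$. Kingman's bound gives $\mathbb E[\Xi]<\infty$. The second term of (13) is at most $a/16+\Xi$.

A cell is regular if, for every pair $(i,j)$, the centered partial counts from the start of the cell stay within $n/(2B^2)$. The variances of the one-step counts sum to at most $\mathbb E[\eta^2]$. By Kolmogorov's inequality, a cell is irregular with probability at most $4B^4\mathbb E[\eta^2]/n$.

Cells are independent, and $\mathcal T$ contains at most $(C+6)a/n$ of them. So there is $n_0\ge B$ such that $\mathbb E[c_1nZ]\le a/16$ for $n\ge n_0$. Hoeffding's inequality then gives

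$$
\mathbb P(c_1nZ>a/8)\le e^{-c_3a/n},\qquad c_3=\frac1{128\,c_1^2(C+6)}.
$$

If $c_1nZ\le a/8$ and $\Xi\le a/16$, then (13) gives $Y\le a/4$. This proves (12). ∎
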